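# Impact of Negative Correlation on Privacy Leakage: A Sharp Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positive correlation is known to weaken differential privacy (DP). For negative correlation, Li, Ren, Yang and Yang concluded that the best-informed adversary is the most dangerous one, so that an $\varepsilon$-DP Laplace count leaks only $\varepsilon$. We show that this conclusion is false and determine the best guarantee that can replace it. Consider $n$ binary tuples whose pairwise correlations stay nonpositive under exact or noisy prior knowledge of individual tuples. For every fixed $\varepsilon>0$, the worst-case leakage of a linear query with Laplace noise is
$$(4\sinh v+o(1))\sqrt n,\qquad\text{where }4v+2\sinh 2v=\varepsilon .$$
An explicit distribution attains this value for the count. The matching upper bound holds for every distribution in the class, and is proved by coupling the knowledge of two adversaries. If the data stay negatively associated under such knowledge, the same value is the worst case over all $\varepsilon$-DP mechanisms. Finally, no mechanism for the count can avoid the factor $\sqrt n$.

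**Index Terms:** privacy leakage, negative correlation, prior knowledge, Rayleigh measures.

## I. Introduction

Differential privacy [2] limits what an adversary learns about one tuple when all other tuples are known. If the tuples are correlated, an adversary who knows less can learn more, because the unknown tuples move together with the attacked one [3]. Under positive correlation this effect is well understood, and it can multiply the leakage by the size of the database [5], [6].

Li et al. [1] extended the question to negative correlation. They arrange the adversaries in a weighted hierarchical graph (WHG). For binary data, each edge has the sign of a conditional correlation [1, Theorem 3]. Their Corollary 1(3) states that if every edge is negative, then the strongest adversary causes the largest leakage. Negative correlation would then cost no privacy. The next example shows that the situation is more varied.

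**Example 1.** *A database of $n\ge3$ bits releases its count with Laplace noise of scale $1/\varepsilon$. An adversary who knows no tuple attacks $x_1$.*

1. *Case 1 (Independence): The leakage is $\varepsilon$.*
2. *Case 2 (Fragile Negative Correlation): Following [13], let $x_2,\dots,x_n$ be independent with mean $p$, and let $x_1=1-x_2\cdots x_n$. All conditional correlations are nonpositive. Indeed, $x_1$ is decreasing in the other tuples, learning $x_1=0$ fixes them, and learning $x_1=1$ only removes mass from the $(1,1)$ cell of each pair. The count is $n-1$ if $x_1=0$. If $x_1=1$, it equals $1$ with probability tending to one as $p\to0$. The leakage therefore approaches $(n-2)\varepsilon$. However, any noisy hint in favor of $x_1=0$ makes the other tuples positively correlated.*
3. *Case 3 (Stable Negative Correlation): The tuples compete for a resource. Tuple $x_1$ uses about $\sqrt n$ units, every other tuple uses one unit, and the total is softly constrained. Section VI shows that all correlations can be kept negative under any independent hints about individual tuples, while the leakage still grows like $\sqrt n$.*

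By Case 2, the signs of the WHG edges alone give almost nothing beyond the group privacy bound $n\varepsilon$. The remaining question is how much protection negative correlation gives when it also survives noisy prior knowledge. We answer it, including the leading constant. Our contributions are as follows.

1. We construct distributions of full support, with every WHG edge strictly negative, on which the count leaks at least $\Lambda(\varepsilon)\sqrt{n-1}-4\varepsilon-12$ (Theorem 4). Here $\Lambda(\varepsilon)=4\sinh v$ is the constant in the abstract. This refutes [1, Corollary 1(3)] even for stable negative correlation.
2. We prove that no stably negative distribution, adversary or linear query gives leakage above $(\Lambda(\varepsilon)+o(1))\sqrt n$ (Theorems 2 and 3). No symmetry, parametric form or weak dependence is assumed. Under stable negative association, the bound holds for every $\varepsilon$-DP mechanism.
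3. We prove that the optimal error for the count, among all mechanisms that leak at most $\varepsilon_0\le1$ on these distributions, is $\Theta(\min\{n,\sqrt n/\varepsilon_0\})$ (Theorem 5).

Section II reviews related work and Section III fixes notation. Section IV states the main result. Sections V and VI give the upper and lower bounds. Section VII lists numerical values, and Section VIII concludes.

## II. Related Work

### A. Privacy of Correlated Data

The Pufferfish framework [4] makes the adversary's beliefs part of the privacy definition. Yang et al. [5] analyzed partial prior knowledge in Gaussian fields with positive correlations. Song et al. [7] calibrate noise to a Wasserstein distance between conditional distributions, which must then be bounded for the model at hand. Lange et al. [8] give leakage bounds for arbitrary, Gaussian and Markov correlations.

The closest result is that of Ghosh and Kleinberg [6]. For positively affiliated bits, they show that the Laplace count is the worst $\varepsilon$-DP mechanism and give a formula for its leakage. For correlations of either sign, they bound the leakage under a Dobrushin-type weak dependence condition. We treat negative dependence of arbitrary strength. For this setting we know of no earlier valid bound that is sublinear in $n$.

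### B. Negative Dependence

The classes we use were studied by Pemantle [9]; see also [10], [11]. The smaller class of strongly Rayleigh measures has the stochastic covering property [12]. It follows that the conditional counts given $x_i=0$ and $x_i=1$ can be coupled within distance one, so the conclusion of [1] does hold for counts on that class. Garbe and Vondrák [13] used the distribution in Case 2 to show that one variable can have linear influence under negative regression. Distributions that are exchangeable except for one coordinate were used in [10], [11] to refute log-concavity conjectures, and our extremal example also has this form.

Several of our tools are standard. Covariance bounds for Rayleigh measures appear in [14]. The variance argument in Appendix B is the local-to-global argument of [15], [16]. Our coupling builds on Marton's coordinatewise coupling [17] and on localization martingales [16], and the interpolation in Appendix A is of the kind used in [18]. The additional ingredients are a step that keeps the coupling monotone by leaving some tuples unrevealed, and a local inequality that yields the exact constant.

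## III. Preliminaries

### A. Notations

The database $\mathbf x\in\{0,1\}^n$ has distribution $\theta$. The adversary $\mathcal A_{i,\mathcal K}$ attacks $x_i$ and knows $\mathbf x_{\mathcal K}$. The remaining $m\le n-1$ tuples are unknown. A linear query is $\sum_j a_jx_j$, normalized so that $|a_j|\le1$. The signs of the coefficients are arbitrary.

Logarithms are natural. We write $|x|=\sum_jx_j$ for a vector of bits and $\operatorname{logit}s=\log\frac{s}{1-s}$. The inverse of logit is $\sigma$, applied coordinatewise to vectors. The vector $\pi^{j\to s}$ is $\pi$ with coordinate $j$ replaced by $s$, and
$$D_jF(\pi)=F(\pi^{j\to1})-F(\pi^{j\to0}).$$
Constants written $C_\varepsilon$ or hidden in $O_\varepsilon(\cdot)$ depend only on $\varepsilon$.

### B. Prior Differential Privacy

A mechanism $\mathcal M$ is $\varepsilon$-DP if changing one tuple changes the probability of each output event by a factor of at most $e^\varepsilon$. The Laplace mechanism achieves this for a linear query by adding noise of density $\frac\varepsilon2e^{-\varepsilon|z|}$.

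**Definition 1** (Prior Differential Privacy [1]). *The leakage to $\mathcal A_{i,\mathcal K}$ is*
$$l_{\mathcal A_{i,\mathcal K}}(\theta)=\sup_{x_i,x_i',O}\log\frac{\Pr(\mathcal M(\mathbf x)\in O\mid x_i,\mathbf x_{\mathcal K})}{\Pr(\mathcal M(\mathbf x)\in O\mid x_i',\mathbf x_{\mathcal K})},$$
*where both conditioning events have positive probability. A mechanism is $\varepsilon_0$-PDP for a class $\Theta$ if the leakage is at most $\varepsilon_0$ for every adversary and every $\theta\in\Theta$.*

## IV. Stable Negative Correlation

We model noisy prior knowledge in Subsection IV-A and state the main result in Subsection IV-B.

### A. Noisy Prior Knowledge

Extend a distribution $\theta$ to a multi-affine polynomial on $[0,1]^n$ by
$$\theta(\pi)=\sum_x\theta(x)\prod_j\pi_j^{x_j}(1-\pi_j)^{1-x_j}.\tag{1}$$
Let $\theta_\pi$ be the distribution proportional to the summands. It is the posterior of an adversary who has received, independently for each $j$, a hint about $x_j$ with likelihood ratio $\pi_j/(1-\pi_j)$. The adversaries of the WHG correspond to $\pi\in\{0,\frac12,1\}^n$.

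For $\pi=\sigma(h)$ we have $\theta_\pi(x)\propto\theta(x)e^{h\cdot x}$, and
$$\partial_{h_j}\partial_{h_k}\log\theta(\sigma(h))=\operatorname{Cov}_{\theta_\pi}(x_j,x_k)\qquad(j\ne k).\tag{2}$$

**Definition 2** ([9], [11]). *The distribution $\theta$ is* Rayleigh *if $\operatorname{Cov}_{\theta_\pi}(x_j,x_k)\le0$ for all $j\neq k$ and all $\pi\in(0,1)^n$. It is* NA+ *if, under each such $\theta_\pi$, nondecreasing functions of disjoint sets of tuples have nonpositive covariance.*

These are the precise meanings of stable negative correlation and stable negative association. NA+ implies Rayleigh. Both properties pass to $\theta_\pi$ and, by taking limits, to conditional distributions given $\mathbf x_{\mathcal K}$.

### B. Main Result

Define
$$c(\varepsilon)=\max_{0\le u<1}u\,(\varepsilon-4\operatorname{artanh}u),\qquad\Lambda(\varepsilon)=2\sqrt{c(\varepsilon)}.$$
The function being maximized is concave. Setting its derivative to zero at $u=\tanh v$ gives
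$$\varepsilon=4v+2\sinh2v,\qquad\Lambda(\varepsilon)=4\sinh v.\tag{3}$$
In particular, $\Lambda(\varepsilon)\sim\varepsilon/2$ as $\varepsilon\to0$, and $\Lambda(\varepsilon)\sim2\sqrt\varepsilon$ as $\varepsilon\to\infty$.

**Theorem 1.** *Let $n\ge2$ and $\varepsilon>0$. Let $\ell_n(\varepsilon)$ be the supremum of the leakage over all adversaries in either of these settings:*

*(a) all Rayleigh distributions, and all linear queries with Laplace noise of scale $1/\varepsilon$;*

*(b) all NA+ distributions, and all $\varepsilon$-DP mechanisms.*

*Then*
$$\Lambda(\varepsilon)\sqrt{n-1}-4\varepsilon-12\ \le\ \ell_n(\varepsilon)\ \le\ \min\left\{\Lambda(\varepsilon)\sqrt n+C_\varepsilon n^{2/5},\ 3\varepsilon\sqrt n\right\}.$$

Section V proves the upper bounds and Subsection VI-A proves the lower bound.

## V. Upper Bound on Privacy Leakage

Subsection V-A isolates the leakage in the tails of the output. Subsections V-B and V-C bound it with the exact constant. Subsection V-D extends the bound to all outputs.

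### A. Tail Leakage

Fix a Rayleigh distribution and an adversary. If $m=0$, the leakage is at most $\varepsilon$, so assume $m\ge1$. Let $P$ and $Q$ be the laws of the unknown tuples given $\mathbf x_{\mathcal K}$ and, respectively, $x_i=0$ and $x_i=1$. Both are Rayleigh. A hint about $x_i$ can produce any mixture of them, so $P+zQ$ is also Rayleigh, after normalization, for every $z>0$.

Using the extension (1), put $\phi=\log(P/Q)$. Then
$$\phi(\sigma(h))=\log\frac{\mathbb E_Pe^{h\cdot x}}{\mathbb E_Qe^{h\cdot x}},\qquad
\delta_j:=\partial_{h_j}\phi(\sigma(h))=\mathbb E_{P_{\sigma(h)}}x_j-\mathbb E_{Q_{\sigma(h)}}x_j .$$
Since $x_i$ and $x_j$ are nonpositively correlated under all hints, $\delta_j\ge0$. Thus $\phi$ is nondecreasing. Define the *tail leakage*
$$L=\max\{\phi(\sigma(\varepsilon)\mathbf 1),\ -\phi(\sigma(-\varepsilon)\mathbf 1)\}.$$
By monotonicity,
$$|\phi(\sigma(h))|\le L\qquad\text{whenever }\|h\|_\infty\le\varepsilon.\tag{4}$$

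**Lemma 1.** *For every $h$, $\|\delta\|_2\le1$. Consequently $L\le\varepsilon\sqrt m$.*

*Proof.* Let $\pi=\sigma(h)$. For a suitable $z$ we have $(P+zQ)_\pi=\frac12(P_\pi+Q_\pi)$. Consider the variance of $\delta\cdot x$ under this mixture. The two component means differ by $\|\delta\|_2^2$, so the variance is at least $\|\delta\|_2^4/4$. The covariances are nonpositive and $\delta\ge0$, so it is at most $\|\delta\|_2^2/4$. This proves the first claim. For the second, integrate $\sum_j\delta_j\le\sqrt m$ along the diagonal, starting from $\phi(\sigma(0))=0$. ∎

Lemma 1 has the right order in $n$, but its constant is too large: by a factor of about $2$ for small $\varepsilon$, and by an unbounded factor for large $\varepsilon$.

### B. Coupling Two States of Knowledge

The tail leakage compares two states of knowledge that differ moderately on every tuple. We replace them by two random states that differ completely on some tuples and agree on the others.

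**Lemma 2.** *Let $P,Q$ be multi-affine polynomials that are positive on $[0,1]^m$, and let $\phi=\log(P/Q)$. Let $0<\alpha<\beta<1$ and $\tilde\varepsilon=\operatorname{logit}\beta-\operatorname{logit}\alpha$. Put*
$$\gamma_j(X,Y)=D_j\log Q(Y)-D_j\log P(X).$$
*There are random $X,Y\in[0,1]^m$ and a random set $Z\subseteq[m]$, with $(X_j,Y_j)=(1,0)$ for $j\in Z$ and $X_j=Y_j$ for $j\notin Z$, such that*
$$\phi(\beta\mathbf 1)-\phi(\alpha\mathbf 1)\le\mathbb E[\phi(X)-\phi(Y)],\tag{5}$$
$$\mathbb E\sum_{j\in Z}\gamma_j(X,Y)\le m\,c(\tilde\varepsilon).\tag{6}$$

*Proof.* Start from $X=\beta\mathbf 1$ and $Y=\alpha\mathbf 1$, and update the coordinates $j=1,\dots,m$ in turn. At step $j$, define
$$b(s)=\frac{s\,P(X^{j\to1})}{P(X^{j\to s})},\qquad a(s)=\frac{s\,Q(Y^{j\to1})}{Q(Y^{j\to s})}.$$
Both are increasing bijections of $[0,1]$, with
$$\operatorname{logit}b(s)=\operatorname{logit}s+D_j\log P(X),\qquad\operatorname{logit}a(s)=\operatorname{logit}s+D_j\log Q(Y).$$
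Write $b=b(\beta)$ and $a=a(\alpha)$. Then
$$\gamma_j(X,Y)=\tilde\varepsilon-(\operatorname{logit}b-\operatorname{logit}a).\tag{7}$$
Update $(X_j,Y_j)$ as follows.

- If $b\ge a$, choose $(1,1)$, $(0,0)$ or $(1,0)$ with probabilities $a$, $1-b$ and $b-a$. In the last case put $j$ in $Z$.
- If $b<a$, let $w=(a-b)/(a(\beta)-b)$, which lies in $(0,1)$. Choose $(\beta,\beta)$, $(1,1)$ or $(0,0)$ with probabilities $w$, $(1-w)b$ and $(1-w)(1-b)$.

In both cases the new values satisfy $\mathbb E\,b(X_j)=b$ and $\mathbb E\,a(Y_j)=a$, conditionally on the past.

For every multi-affine polynomial $F$,
$$\frac FP(X^{j\to s})=b(s)\,\frac FP(X^{j\to1})+(1-b(s))\,\frac FP(X^{j\to0}).$$
Hence $F(X)/P(X)$ is a martingale. Similarly, $F(Y)/Q(Y)$ is a martingale. In particular, $e^{-\phi(X)}$ and $e^{\phi(Y)}$ are martingales, and Jensen's inequality gives (5).

Suppose that step $j$ puts $j$ in $Z$. This step does not change $\gamma_j$. From then on,
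$$\gamma_j=\log\frac{P(X^{j\to0})}{P(X)}+\log\frac{Q(Y^{j\to1})}{Q(Y)}.$$
This is a sum of logarithms of positive martingales, so it is a supermartingale. By (7), its final value satisfies
$$\mathbb E[\mathbf 1_{j\in Z}\,\gamma_j]\le\mathbb E\big[(b-a)^+(\tilde\varepsilon-\operatorname{logit}b+\operatorname{logit}a)\big],$$
where $a,b$ are the values at step $j$.

For fixed $u=b-a\ge0$, the difference $\operatorname{logit}b-\operatorname{logit}a=\int_a^b\frac{ds}{s(1-s)}$ is smallest when the interval is centered at $\frac12$. It then equals $4\operatorname{artanh}u$. So the right side is at most $c(\tilde\varepsilon)$, and summing over $j$ gives (6). ∎

### C. The Exact Constant

Lemma 2 does not use negative correlation. Negative correlation enters through the following effect. Two tuples that both respond to $x_i$ would become positively correlated under some hint about $x_i$, unless they also repel each other directly. The next lemma adds up the repulsion that is needed.

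**Lemma 3.** *Let $\phi,H:\{0,1\}^Z\to\mathbb R$ with $\phi$ nondecreasing, and let $B\ge1$. Suppose that at every point $\sum_j(D_j\phi)^2\le B^2$ and*
$$D_jD_kH\ge D_jD_k\log\cosh\frac{\phi-\zeta}2\qquad\text{for all }j\ne k\text{ and }\zeta\in\mathbb R.\tag{8}$$
*Then $G=\sum_{j\in Z}[D_jH(\mathbf 1)-D_jH(\mathbf 0)]$ is nonnegative, and*
$$\phi(\mathbf 1)-\phi(\mathbf 0)\le2\sqrt G+2B^2.$$

*Proof.* See Appendix A. ∎

**Theorem 2.** *For every Rayleigh distribution and every adversary, $L\le\Lambda(\varepsilon)\sqrt m+C_\varepsilon m^{2/5}$.*

*Proof.* By Lemma 1 we may assume that $m$ is large in terms of $\varepsilon$. The polynomials $P,Q$ may vanish on the boundary of the cube, so we first shrink it. Put $\eta=m^{-1/10}$ and $\iota(s)=\eta+(1-2\eta)s$, applied coordinatewise. Let
$$\tilde P=P\circ\iota,\qquad\tilde Q=Q\circ\iota,\qquad\tilde\phi=\phi\circ\iota,\qquad H=-\tfrac12\log(\tilde P\tilde Q).$$
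Then $\tilde P,\tilde Q$ are multi-affine and positive on $[0,1]^m$.

We have $L=\tilde\phi(\beta\mathbf 1)-\tilde\phi(\alpha\mathbf 1)$, where $(\iota(\alpha),\iota(\beta))$ is either $(\frac12,\sigma(\varepsilon))$ or $(\sigma(-\varepsilon),\frac12)$. In both cases $\tilde\varepsilon=\varepsilon+O_\varepsilon(\eta)$. Take $X,Y,Z$ from Lemma 2 for $\tilde P,\tilde Q$. Fix the coordinates outside $Z$ at their common values, and let those in $Z$ range over $\{0,1\}$. This gives a copy of $\{0,1\}^Z$ with top $X$ and bottom $Y$. We check the hypotheses of Lemma 3 on it.

By (2), $\log(\tilde P+e^\zeta\tilde Q)$ has nonpositive mixed partial derivatives, and therefore nonpositive mixed differences. Since
$$\tilde P+e^\zeta\tilde Q=2e^{\zeta/2}e^{-H}\cosh\frac{\tilde\phi-\zeta}2,$$
this is condition (8).

Next, let $\xi$ be a point of this copy, let $\pi=\iota(\xi)$, and let $j\in Z$. Let $p$ and $q$ be the means of $x_j$ under $P_\pi$ and $Q_\pi$, so that $p-q=\delta_j$. Flipping $\xi_j$ changes the odds of $\pi_j$ by the factor $\rho=((1-\eta)/\eta)^2$. Hence
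$$D_j\tilde\phi(\xi)=\begin{cases}\log\dfrac{1+(\rho-1)p}{1+(\rho-1)q},&\xi_j=0,\\[3mm]\log\dfrac{1+(\rho-1)(1-q)}{1+(\rho-1)(1-p)},&\xi_j=1.\end{cases}$$
Both expressions lie in $[0,\eta^{-2}\delta_j]$. By Lemma 1 we may take $B=\eta^{-2}$.

Finally, $\log\tilde P=-H+\tilde\phi/2$ and $\log\tilde Q=-H-\tilde\phi/2$. Therefore
$$G=\sum_{j\in Z}\gamma_j(X,Y)+\frac12\sum_{j\in Z}\big[D_j\tilde\phi(X)+D_j\tilde\phi(Y)\big]\le\sum_{j\in Z}\gamma_j(X,Y)+B\sqrt m.$$
Combining (5), Lemma 3, Jensen's inequality and (6),
$$L\le2\sqrt{\mathbb EG}+2B^2\le2\sqrt{m\,c(\tilde\varepsilon)+B\sqrt m}+2B^2.$$
The function $c$ is $1$-Lipschitz, $c(\varepsilon)>0$, and $B=m^{1/5}$. So the right side equals $2\sqrt{m\,c(\varepsilon)}+O_\varepsilon(m^{2/5})$. ∎

### D. From the Tails to All Outputs

Put $R_m=\min\{\varepsilon\sqrt{2m},\ 4\varepsilon+3\log m\}$.

**Lemma 4.** *Let $\nu$ be Rayleigh on $\{0,1\}^m$, let $T$ be a linear query, and let $y\in\mathbb R$. Put $I_\nu=\min_{|s|\le\varepsilon}\mathbb E_\nu e^{s(T-y)}$. Then*
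$$e^{-R_m}I_\nu\le\mathbb E_\nu e^{-\varepsilon|T-y|}\le I_\nu.$$

*Proof.* See Appendix B. ∎

**Theorem 3.** *In setting (a) of Theorem 1, the leakage is at most $L+\varepsilon+R_m$. In setting (b), it is at most $L+\varepsilon$.*

*Proof.* Setting the input $x_i$ of the mechanism to $0$ changes output probabilities by a factor of at most $e^\varepsilon$. It remains to compare the outputs when the unknown tuples are drawn from $P$ and from $Q$.

(a) Let $T$ be the part of the query on the unknown tuples. After a common shift, the two output densities are $\frac\varepsilon2\mathbb E_Pe^{-\varepsilon|T-y|}$ and $\frac\varepsilon2\mathbb E_Qe^{-\varepsilon|T-y|}$. By (4), $|\log(I_P/I_Q)|\le L$. Now apply Lemma 4 to $P$ and $Q$.

(b) We adapt the monotonicity argument of [6]. Let $g(x)$ be the probability of a fixed output event when the unknown tuples equal $x$. By DP, $g(x)e^{-\varepsilon|x|}$ is nonincreasing and $g(x)e^{\varepsilon|x|}$ is nondecreasing. By NA+, $P_\pi$ stochastically dominates $Q_\pi$. Apply this to the first function at $\pi=\sigma(\varepsilon)\mathbf 1$ and to the second at $\pi=\sigma(-\varepsilon)\mathbf 1$. Unless $g\equiv0$, we obtain
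$$e^{-L}\le\frac{\mathbb E_Pe^{-\varepsilon|x|}}{\mathbb E_Qe^{-\varepsilon|x|}}\le\frac{\mathbb E_Pg}{\mathbb E_Qg}\le\frac{\mathbb E_Pe^{\varepsilon|x|}}{\mathbb E_Qe^{\varepsilon|x|}}\le e^L.\qquad∎$$

Theorems 2 and 3 give the first upper bound in Theorem 1. Lemma 1 and Theorem 3 give the second, because $1+(1+\sqrt2)\sqrt m\le3\sqrt{m+1}$.

## VI. Lower Bounds

Subsection VI-A constructs the extremal distribution. Subsection VI-B uses it to bound the error of arbitrary mechanisms.

### A. A Shared-Resource Model

Let $m=n-1$ and $S=x_2+\dots+x_n-m/2$. For an integer $k\ge1$ and a real number $h$, define
$$\theta^{k,h}(\mathbf x)\propto\exp\left(-\frac2{k^2}\Big(S+kx_1-\frac k2\Big)^2+hS\right).\tag{9}$$

**Lemma 5.** *The distribution $\theta^{k,h}$ is NA+. Any two tuples are strictly negatively correlated, given any values of any set of other tuples.*

*Proof.* Apart from factors that depend on single tuples, the weight in (9) is $g(kx_1+x_2+\dots+x_n)$ for a positive, strictly log-concave sequence $g$. Hints only change the single-tuple factors.

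Fixing a tuple shifts the sequence. Summing out one of $x_2,\dots,x_n$ replaces a sequence $f_s$ by $f_s+zf_{s+1}$ with $z>0$. This preserves strict log-concavity, because
$$\begin{aligned}&(f_s+zf_{s+1})^2-(f_{s-1}+zf_s)(f_{s+1}+zf_{s+2})\\&\quad=(f_s^2-f_{s-1}f_{s+1})+z(f_sf_{s+1}-f_{s-1}f_{s+2})+z^2(f_{s+1}^2-f_sf_{s+2})>0.\end{aligned}$$
Up to single-tuple factors, the pair $(x_1,x_j)$ therefore has weights $f_{kx_1+x_j}$ with $f$ strictly log-concave. Since $f_0f_{k+1}<f_1f_k$, the pair is strictly negatively correlated.

For a pair among $x_2,\dots,x_n$, sum out $x_1$ first, unless it is fixed. With $y=\frac2k(s-\frac m2)$, this gives
$$g(s)+zg(s+k)\propto e^{-y^2/2}(e^y+ze^{-y}).$$
The logarithm of the right side has second derivative $-\tanh^2(y-\frac12\log z)$, so it is strictly concave. Summing out the remaining tuples gives a sequence with $f_0f_2<f_1^2$, as required.

Thus $\theta^{k,h}$ is Rayleigh. A Rayleigh distribution that is invariant under permutations of $n-1$ of its coordinates is NA+ ([10, Corollary 6.6]; see also [11, Theorem 4(b)]). ∎

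Let $\nu_h\propto\exp(-2S^2/k^2+hS)$ be a distribution of $(x_2,\dots,x_n)$. Under $\theta^{k,h}$, the adversary $\mathcal A_{1,\emptyset}$ faces
$$P=\nu_{h+2/k},\qquad Q=\nu_{h-2/k}.\tag{10}$$
Let $u(h)\in(-1,1)$ be the solution of
$$2\operatorname{artanh}u+2mu/k^2=h.\tag{11}$$
Then $u(0)=0$ and $0<u'\le\frac12$.

**Lemma 6.** *Under $\nu_h$, the deviation $W=|S-mu(h)/2|$ satisfies $\mathbb EW\le\sqrt m/2$ and $\Pr(W\ge t)\le2e^{-2t^2/m}$.*

*Proof.* Complete the square and use (11). This shows that $\nu_h$ is the law of independent bits of mean $(1+u(h))/2$, reweighted by $e^{-2W^2/k^2}$. The weight decreases in $W$, so the reweighting makes $W$ stochastically smaller. For the independent bits, $S$ has mean $mu(h)/2$ and variance at most $m/4$, and Hoeffding's inequality applies. ∎

**Theorem 4.** *Let $v$ be as in (3), and let $k=\lceil\sqrt m/\cosh v\rceil$. Under $\theta^{k,-\varepsilon/2}$, the count with Laplace noise of scale $1/\varepsilon$ satisfies*
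$$l_{\mathcal A_{1,\emptyset}}\ge\Lambda(\varepsilon)\sqrt m-4\varepsilon-12.$$

*Proof.* Let $F(h)=\log\sum_xe^{-2S^2/k^2+hS}$, with the sum over $x_2,\dots,x_n$. This function is even, and $F'(h)=\mathbb E_{\nu_h}S$. At any output $r\ge n$, the log-likelihood ratio of $x_1=0$ to $x_1=1$ is $L_0-\varepsilon$, where by (10)
$$L_0=\log\frac{\mathbb E_Pe^{\varepsilon S}}{\mathbb E_Qe^{\varepsilon S}}=2\left[F\Big(\frac\varepsilon2+\frac2k\Big)-F\Big(\frac\varepsilon2-\frac2k\Big)\right].$$
Since $m/k^2\le\cosh^2v$, equations (3) and (11) give $u(\varepsilon/2)\ge\tanh v$. By Lemma 6, on the interval $[\frac\varepsilon2-\frac2k,\frac\varepsilon2+\frac2k]$ we have $F'\ge\frac m2(\tanh v-\frac1k)-\frac{\sqrt m}2$. Therefore
$$L_0\ge\frac{4m}k\tanh v-\frac{4m}{k^2}-\frac{4\sqrt m}k\ge4\sqrt m\sinh v-12\cosh^2v.$$
The last step uses $1/k\ge(\cosh v)/\sqrt m-(\cosh^2v)/m$. By (3), $\cosh^2v\le1+\varepsilon/4$, and the claim follows. ∎

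Together with Lemma 5, this completes the proof of Theorem 1.

**Remark 1.** Every WHG edge of $\theta^{k,h}$ lies in $[-\varepsilon,0)$. The chain rule [1, Theorem 5] starts from $\varepsilon$ and repeatedly adds an edge value and takes the absolute value. It therefore returns at most $\varepsilon$ at every node, and by Theorem 4 it is not an upper bound on the leakage. Once the unknown tuples outweigh the attacked one, further negative edges can increase the leakage, but the absolute value has discarded the sign needed to detect this.

### B. Arbitrary Mechanisms

The *error* of a mechanism for the count is $\max_{\mathbf x}\mathbb E\big|\mathcal M(\mathbf x)-|\mathbf x|\big|$. On independent data, leakage $\varepsilon_0$ is achievable with error $1/\varepsilon_0$.

**Theorem 5.** *For all sufficiently large $n$ and all $0<\varepsilon_0\le1$, the smallest error of a mechanism that is $\varepsilon_0$-PDP for all Rayleigh distributions is $\Theta(\min\{n,\sqrt n/\varepsilon_0\})$. The implied constants are absolute.*

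*Proof.* See Appendix C. ∎

## VII. Numerical Values

Table I evaluates (3) and Theorem 4 for $n=10^6+1$. The entries come from the formulas, and the last row is rounded down.

**Table I: Leakage of the Laplace count under stable negative correlation**

| $\varepsilon$ | 0.1 | 1 | 5 | 10 |
|---|---|---|---|---|
| $\Lambda(\varepsilon)$ | 0.050 | 0.499 | 2.368 | 4.284 |
| Leakage predicted by [1] | 0.1 | 1 | 5 | 10 |
| Lower bound of Theorem 4 | 37 | 482 | 2336 | 4231 |

## VIII. Conclusion

Negative correlation does not make the strongest adversary the worst one. If it is assumed only under exact prior knowledge, the leakage can be almost as large as group privacy allows. If it also survives noisy prior knowledge, the worst-case leakage of linear queries is $(\Lambda(\varepsilon)+o(1))\sqrt n$, and every mechanism for the count pays the factor $\sqrt n$ until its error becomes trivial.

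Two questions are not settled here. Our bound for nonlinear mechanisms assumes NA+, and we do not know whether it holds for all Rayleigh distributions. Also, the exact constant is proved for fixed $\varepsilon$, and we have not determined it when $\varepsilon$ is of order $n^{-1/2}$.

## Appendix A: Proof of Lemma 3

Fix $\xi\in\{0,1\}^Z$, and put $t_j=D_j\phi(\xi)\ge0$ and $\tau_j=\tanh(t_j/2)$. We first prove that
$$D_jD_kH(\xi)\ge\log(1+\tau_j\tau_k)\qquad(j\ne k).\tag{12}$$

Let $u_{00},u_{10},u_{01},u_{11}$ be the values of $(\phi-\zeta)/2$ on the square through $\xi$ in directions $j,k$. By choosing $\zeta$ we can prescribe any one of them. Condition (8) reads
$$e^{D_jD_kH(\xi)}\ge\frac{\cosh u_{00}\cosh u_{11}}{\cosh u_{10}\cosh u_{01}}.\tag{13}$$
Write $A=t_j/2$ and $A'=t_k/2$.

*Case 1: $\xi_j=\xi_k$.* If both are $0$, choose $u_{00}=-A-A'$. Then $u_{10}=-A'$ and $u_{01}=-A$. Since $\cosh u_{11}\ge1$, the right side of (13) is at least
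$$\frac{\cosh(A+A')}{\cosh A\cosh A'}=1+\tau_j\tau_k.$$
If both are $1$, choose $u_{11}=A+A'$ and argue in the same way.

*Case 2: $\xi_j\ne\xi_k$.* By symmetry let $(\xi_j,\xi_k)=(1,0)$. Choose $u_{01}=0$ and write $u=u_{10}$. Then $u_{00}=u-A$ and $u_{11}=u+A'$. Monotonicity gives $u_{00}\le0\le u_{11}$, so $-A'\le u\le A$ and $\cosh u\le\cosh A\cosh A'$. The right side of (13) is
$$\frac{\cosh(u-A)\cosh(u+A')}{\cosh u}=\cosh(u+A'-A)+\frac{\sinh A\sinh A'}{\cosh u}\ge1+\tau_j\tau_k.$$
This proves (12).

Let $J(\xi)=\sum_{j\ne k}D_jD_kH(\xi)$, summed over ordered pairs. By (12), $J\ge0$. Using $\log(1+y)\ge y-y^2/2$ and $\sum_j\tau_j^2\le B^2/4$, we get
$$\Big(\sum_j\tau_j\Big)^2\le J(\xi)+\frac{B^2}4+\frac{B^4}{32}\le J(\xi)+\frac{B^4}2.$$
Also $t_j\le2\tau_j+t_j^2/4$, because $\tanh y\ge y-y^2/2$ for $y\ge0$. Hence
$$\sum_jD_j\phi(\xi)\le2\sqrt{J(\xi)}+2B^2.\tag{14}$$

Now draw $s$ uniformly from $[0,1]$ and, given $s$, let the $\xi_j$ be independent bits of mean $s$. For any function $F$ on the cube, $\frac d{ds}\mathbb E[F(\xi)\mid s]=\mathbb E[\sum_jD_jF(\xi)\mid s]$. Therefore
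$$F(\mathbf 1)-F(\mathbf 0)=\mathbb E\sum_jD_jF(\xi).$$
Applying this to each $D_kH$ and summing gives $G=\mathbb EJ\ge0$. Applying it to $\phi$, and using (14) and Jensen's inequality, gives $\phi(\mathbf 1)-\phi(\mathbf 0)\le2\sqrt G+2B^2$. ∎

## Appendix B: Proof of Lemma 4

The upper bound holds because $-\varepsilon|w|\le sw$ whenever $|s|\le\varepsilon$.

For the lower bound, let $s$ attain $I_\nu$, and let $\nu'\propto\nu e^{sT}$. This distribution is Rayleigh. Unmarked expectations and probabilities below refer to $\nu'$. With $\psi(w)=\varepsilon|w|+sw$,
$$\mathbb E_\nu e^{-\varepsilon|T-y|}=I_\nu\,\mathbb E\,e^{-\psi(T-y)}.$$
If $\mathbb ET>y$, minimality forces $s=-\varepsilon$. If $\mathbb ET<y$, it forces $s=\varepsilon$. So $\psi(\mathbb ET-y)=0$ in every case. Since $\psi$ is $2\varepsilon$-Lipschitz, it suffices to show that $T_0=T-\mathbb ET$ satisfies
$$\mathbb E\,e^{-2\varepsilon|T_0|}\ge e^{-R_m}.\tag{15}$$

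For bits with nonpositive pairwise covariances and any real vector $a$, splitting $a$ into its positive and negative parts gives
$$\operatorname{Var}(a\cdot x)\le2\operatorname{Var}(a^+\cdot x)+2\operatorname{Var}(a^-\cdot x)\le2\sum_ja_j^2\operatorname{Var}x_j.\tag{16}$$
Thus $\mathbb E|T_0|\le\sqrt{m/2}$. By Jensen's inequality, the left side of (15) is at least $e^{-\varepsilon\sqrt{2m}}$.

To obtain the other term in $R_m$, we prove that $\Pr(|T_0|\le2)\ge m^{-3}$. Since $|T_0|\le m$, we may assume that $m\ge3$ and that this probability is below $\frac12$. Then $\mathbb ET_0^+=\mathbb ET_0^-\ge\frac12$, so each sign of $T_0$ has probability at least $1/(2m)$. Hence $g=\mathbf 1_{T_0>0}$ has variance at least $1/(4m)$.

Consider any conditional distribution with $k\ge3$ unrevealed tuples. Put $a_j=\operatorname{Cov}(g,x_j)/\operatorname{Var}x_j$, with $a_j=0$ if $x_j$ is constant. Then
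$$V:=\sum_j\operatorname{Var}\mathbb E[g\mid x_j]=\sum_ja_j^2\operatorname{Var}x_j=\operatorname{Cov}(g,a\cdot x).$$
By the Cauchy–Schwarz inequality and (16), $V\le\sqrt{2V\operatorname{Var}g}$, so $V\le2\operatorname{Var}g$. Some unrevealed tuple therefore satisfies $\mathbb E\operatorname{Var}(g\mid x_j)\ge(1-2/k)\operatorname{Var}g$.

Reveal such tuples adaptively until two remain. The expected conditional variance of $g$ is then at least
$$\frac1{4m}\prod_{k=3}^m\Big(1-\frac2k\Big)=\frac1{2m^2(m-1)}.$$
The conditional variance is at most $\frac14$, so it is nonzero with probability at least $2/m^3$. When it is nonzero, $T_0$ takes both a positive and a nonpositive value on the remaining square. Since $T_0$ varies by at most $2$ on that square, $|T_0|\le2$ throughout it. This proves the claim, and with it (15). ∎

## Appendix C: Proof of Theorem 5

By Theorem 1, Laplace noise of scale $3\sqrt n/\varepsilon_0$ gives $\varepsilon_0$-PDP. A constant output has no leakage and can achieve error $n/2$. This proves the upper bound.

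For the lower bound, let $\mathcal M$ be $\varepsilon_0$-PDP for all Rayleigh distributions. Use the notation of Subsection VI-A with $k=\lceil\sqrt m\rceil$. Let $\mu_h$ be the law of $\mathcal M(0,x)-m/2$ for $x\sim\nu_h$.

By (10), privacy under $\theta^{k,h+2/k}$ compares the input $(0,\nu_{h+4/k})$ with $(1,\nu_h)$. The product of a fair bit and $\nu_h$ is also Rayleigh, and privacy under it compares $(1,\nu_h)$ with $(0,\nu_h)$. Hence
$$\mu_{h+4/k}\le e^{2\varepsilon_0}\mu_h\qquad\text{for every }h.$$

Let $A=500$, $N=\lceil A/\varepsilon_0\rceil$, $h=4N/k$ and $d=mu(h)/2$. Iterating gives $\mu_h\le e^{2A+2}\mu_0$, so
$$\mu_0\big([d/2,\infty)\big)+\mu_h\big((-\infty,d/2)\big)\ge e^{-2A-2}.\tag{17}$$
Since $m/k^2\le1$, equation (11) gives $u(h)\ge\min\{\frac12,\frac h5\}$. Since $k\le2\sqrt m$, it follows that
$$d\ge\min\Big\{\frac m4,\ \frac{A\sqrt m}{5\varepsilon_0}\Big\}.$$

For $m\ge A^2$, we have $d\ge A\sqrt m/5$. By Lemma 6, $S$ lies within $d/4$ of $0$ under $\nu_0$, and within $d/4$ of $d$ under $\nu_h$, except with probability at most
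$$2e^{-A^2/200}\le\tfrac14e^{-2A-2}.$$
One of the two terms in (17) is at least $\frac12e^{-2A-2}$. Under the corresponding input distribution, the mechanism errs by at least $d/4$ with probability at least $\frac14e^{-2A-2}$. Its error is therefore $\Omega(d)=\Omega(\min\{n,\sqrt n/\varepsilon_0\})$. ∎
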